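# Sharp Sample Complexity for Support Recovery in Noisy 1-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many noisy 1-bit measurements are needed to find the support of a $d$-sparse vector in $\mathbb R^D$ with arbitrary dynamic range. For $d\le D^{1-c}$, the adaptive sample complexity is of order $(d+\mathrm{SNR}^{-1})\log D$. If $d\cdot\mathrm{SNR}\to\infty$, it equals $(1+o(1))\,d\log_2(D/d)$, so the noiseless counting bound is attained even at vanishing SNR. For $\mathrm{SNR}\le1$, passive algorithms need order $d\,\mathrm{SNR}^{-1}\log D$ measurements.**

## I. Introduction

In 1-bit compressed sensing [2], only the sign of each measurement of a sparse vector is kept. Gupta, Nowak and Recht [1] studied support recovery when Gaussian noise precedes the quantizer. For signals of dynamic range $K$, their passive algorithm uses $O((K^2d+\mathrm{SNR}^{-1})\log D)$ measurements. Their adaptive algorithm uses $O(d(1+\mathrm{SNR}^{-1})\log D)$. It removes $K$, but multiplies the cost of noise by the sparsity.

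Haupt and Baraniuk [3] later removed $K$ passively, using sparse sensing vectors. This approach also leads to the product $d\,\mathrm{SNR}^{-1}$. The additive rate $(d+\mathrm{SNR}^{-1})\log D$ is known for binary signals, where Mazumdar and Sangwan [4] also give a lower bound. Scarlett and Cevher [5] found sharp constants for passive Gaussian designs with bounded $d$ and low SNR. For adaptive algorithms, the lower bound $\Omega(d\log(D/d))$ appears in [6]. Other work treats universal designs and fast decoding without noise [7], [8].

We first show that the product $d\,\mathrm{SNR}^{-1}$ is unavoidable for every passive design. We then show that adaptation turns it into a sum, whatever the dynamic range, and that the coefficient of $d\log_2(D/d)$ is exactly one. To our knowledge, the passive lower bound and both adaptive upper bounds are new. By contrast, adaptive group testing with symmetric noise loses a constant factor to the noise and also needs $\Omega(d\log d)$ tests [9].

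Several ingredients are borrowed. Removing discovered components comes from [1], and the correlation estimator is standard [10]. Multiplicative weights are used as in [11], [12]. Quantizing residuals comes from [13], and learning a scale from an auxiliary coordinate comes from [14]. Following a rough search by a clean-up stage is familiar from [9].

## II. Main Results

The unknown vector $\alpha\in\mathbb R^D$ has support $S$ with $|S|\le d$, and $\alpha_j^2\ge\mathrm{SNR}$ for all $j\in S$. The bounds $d$ and $\mathrm{SNR}$ are known. No upper bound on the entries is assumed. A sensing vector $\mathbf x$ returns

$$c(\mathbf x)=\operatorname{sgn}(\langle\alpha,\mathbf x\rangle+w),\tag{1}$$

with fresh noise $w\sim N(0,1)$. As in [1], each nonzero component of $\mathbf x$ has at most unit power. Formally, under every signal,

$$\mathbb E[x_j^2\mid\operatorname{supp}\mathbf x]\le1\quad\text{for all }j.\tag{2}$$

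Our lower bounds assume only (2). Our algorithms use only points of $[-1,1]^D$ and centered Gaussian vectors with variances at most one.

Let $m_{\rm a}$ be the least $m$ for which an algorithm taking at most $m$ measurements returns $S$ with probability at least $1-\delta$, for each such $\alpha$. Define $m_{\rm p}$ in the same way for passive algorithms, which draw all sensing vectors in advance. We assume $1\le d\le D/2$ and $\delta\le1/8$, and write

$$L=\log\frac D\delta,\qquad M=\max\Big\{(1-\delta)\log\frac D2-\log2,\ \log\frac1{4\delta}\Big\}\ \ge\ \frac L7 .$$

Section III treats passive algorithms.

**Theorem 1.** *For an absolute constant $C$,*

$$\frac{\pi dM}{\mathrm{SNR}}\le m_{\rm p}\le Cd\,(1+\mathrm{SNR}^{-1})L.\tag{3}$$

The upper bound follows the idea of [3], and shows that the lower bound is tight for $\mathrm{SNR}\le1$. Section IV proves the main result.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that*

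$$m_{\rm a}\le(1+\epsilon)\,d\log_2\frac Dd+C_\epsilon\Big(\frac L{\mathrm{SNR}}+d\log L+\log^2\frac L\delta\Big),\tag{4}$$

$$m_{\rm a}\le\frac{(1+\epsilon)\pi}{\mathrm{SNR}}\Big(\sqrt{\log\tfrac{8D}\delta}+\sqrt{\log\tfrac{4d}\delta}\Big)^2+C_\epsilon dL.\tag{5}$$

*Conversely,*

$$m_{\rm a}\ge\max\Big\{d\log_2\frac Dd-1,\ \frac{\pi M}{\mathrm{SNR}}\Big\}.\tag{6}$$

**Corollary 3.** *Let $D\to\infty$, $\delta=1/\log D$, and $d\le D^{1-c}$ for a fixed $c>0$.*

*(a) For every SNR, $m_{\rm a}=\Theta((d+\mathrm{SNR}^{-1})\log D)$.*

*(b) If $d\cdot\mathrm{SNR}\to\infty$, then $m_{\rm a}\sim d\log_2(D/d)$.*

*(c) If $d\cdot\mathrm{SNR}\to0$ and $d=D^{o(1)}$, then $m_{\rm a}\sim\pi\,\mathrm{SNR}^{-1}\log D$.*

*(d) If $\mathrm{SNR}\to0$, $d\to\infty$ and $d=D^{o(1)}$, then $m_{\rm p}\sim\pi e\,d\,\mathrm{SNR}^{-1}\log D$.*

Parts (a)–(c) follow by substitution in (4)–(6). Part (d) is proved in Section III.

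## III. Passive algorithm

Call a random vector $\xi$ *$s^2$-subgaussian* if $\mathbb Ee^{\langle t,\xi\rangle}\le e^{s^2\|t\|^2/2}$ for all $t$. Unmarked norms are Euclidean, and $\alpha_A$ is the restriction of $\alpha$ to $A$. The Hoeffding, Chernoff and Gaussian concentration inequalities used below are in [15].

**Lemma 1.** *Let $g$ be a standard Gaussian vector, $y=\operatorname{sgn}(\langle v,g\rangle+w)$, and $u=v/\sqrt{1+\|v\|^2}$. Then $yg-\sqrt{2/\pi}\,u$ is 1-subgaussian.*

*Proof:* Let $\bar v$ be the unit vector along $(v,1)$, and let $Z=\langle\bar v,(g,w)\rangle$. Then $y\cdot(g,w)=|Z|\bar v+G$, where $G$ is standard Gaussian on $\bar v^\perp$ and independent of $Z$. The variable $|Z|$ has mean $\sqrt{2/\pi}$ and is a 1-Lipschitz function of $Z$. It is therefore 1-subgaussian after centering. Now drop the last coordinate. ∎

The design consists of independent sensing vectors, or rows. Each coordinate enters the support of a row independently with probability $p=1/(d+1)$, and then receives a standard Gaussian value.

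Fix $F\subseteq S$. For $j\notin F$, let $l_j$ be the average of $c(\mathbf x)x_j$ over the first $k$ rows whose support contains $j$ and avoids $F$. A row qualifies with probability at least $p/e$. By Chernoff's bound, for $\epsilon\le1$, a total of $\lceil(1+\epsilon)e(d+1)k\rceil$ rows suffices to form every $l_j$, except with probability $De^{-\epsilon^2k/4}$.

**Lemma 2.** *Let $0<\mu\le1$. If $\alpha_j=0$, then $l_j\sim N(0,1/k)$. If $|\alpha_j|\ge\mu$, then for $t>0$,*

$$\mathbb P(|l_j|\le\nu-t)\le e^{-kt^2/4},\qquad \nu=\mathbb E\,\frac{\sqrt{2/\pi}\,\mu}{\sqrt{1+\mu^2+V}},$$

*where $V$ is the sum of $\alpha_i^2$ over the other coordinates in the support of a qualifying row.*

*Proof:* If $\alpha_j=0$, then $x_j$ is independent of $c(\mathbf x)$ in a qualifying row. Otherwise, condition on the support of the row. By Lemma 1, $\operatorname{sgn}(\alpha_j)c(\mathbf x)x_j$ is 1-subgaussian about a mean that is at least the fraction defining $\nu$. That fraction lies in $[0,1]$, so it is 1-subgaussian about $\nu$ by Hoeffding's lemma. Multiply the two moment bounds and apply Chernoff's method. ∎

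Take $F=\emptyset$. Then $V=0$ with probability at least $1/e$, so $\nu\ge\mu/5$. Thresholding $|l_j|$ at $\mu/10$, with $O(d\mu^{-2}L)$ rows, therefore returns a subset of $S$ containing every $j$ with $|\alpha_j|\ge\mu$, except with probability $\delta/2$. The choice $\mu=\min\{1,\sqrt{\mathrm{SNR}}\}$ proves the upper bound in (3).

For Corollary 3(d), first apply this procedure with $\mu=\mathrm{SNR}^{1/4}$, at negligible cost, and call its output $F$. Then apply Lemma 2 to fresh rows with $\mu=\sqrt{\mathrm{SNR}}$. Only the decoder uses $F$, so the design is still passive. Now $\mathbb EV\le\mu$, and Jensen's inequality gives $\nu\ge\nu_0:=\sqrt{2/\pi}\,\mu/\sqrt{1+2\mu}$. Use the threshold $\sqrt{2\log(16D/\delta)/k}$, where

$$k=\Big\lceil\nu_0^{-2}\Big(\sqrt{2\log(16D/\delta)}+2\sqrt{\log(8d/\delta)}\Big)^2\Big\rceil\sim\frac{\pi\log D}{\mathrm{SNR}}.$$

False alarms and misses each have total probability at most $\delta/8$, and $De^{-\epsilon^2k/4}=o(\delta)$ for fixed $\epsilon$. This proves the upper bound in (d).

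The converse rests on the fact that a row touching a very strong component says nothing about a weak one.

**Lemma 3.** *Let $q$ be the maximum, over sets $G$, of the probability that a uniformly random $d$-subset of $\{1,\dots,D\}$ meets $G$ in exactly one point. Then*

$$m_{\rm a}\ge\frac{\pi M}{\mathrm{SNR}},\qquad m_{\rm p}\ge\frac{\pi dM}{q\,\mathrm{SNR}}.$$

*Proof:* Let $\Phi$ be the standard normal distribution function, and put $r=2\Phi(t)-1$. A centered square has no more Gaussian measure than the centered disc of equal area. This gives Pólya's inequality $r^2\le1-e^{-2t^2/\pi}$. The binary relative entropy therefore satisfies

$$\mathrm{KL}\big(\Phi(t)\,\|\,\tfrac12\big)=\sum_{i\ge1}\frac{r^{2i}}{2i(2i-1)}\le-\tfrac12\log(1-r^2)\le\frac{t^2}\pi.\tag{7}$$

Suppose a decoder distinguishes a law $P_0$ and at least $D/2$ other laws $P_j$, with error at most $\delta$ under each. Then

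$$\operatorname{average}_j\ \mathrm{KL}(P_j\|P_0)\ge M.\tag{8}$$

The first term of $M$ comes from Fano's inequality. The second holds because the two errors of a binary test sum to at least $\frac12e^{-\mathrm{KL}}$ [16].

Put $\mu=\sqrt{\mathrm{SNR}}$. For an adaptive algorithm, let $P_0$ and $P_j$ be the joint laws of its internal randomness and observations under the signals $0$ and $\mu\mathbf e_j$. The chain rule, (2) and (7) give $\mathrm{KL}(P_j\|P_0)\le m\mu^2/\pi$. With (8), this proves the first claim.

Now consider a passive design with rows $\mathbf x_t$ and supports $G_t$. Fix a set $U$ of size $d-1$. By Fubini's theorem, there is $\omega\in[1,2]^U$ such that, almost surely, $\langle\omega,\mathbf x_t\rangle\ne0$ whenever $G_t$ meets $U$.

Consider the signals $R\omega$ and $R\omega+\mu\mathbf e_j$, for $j\notin U$. As $R\to\infty$, their laws converge in total variation to limits $P_0$ and $P_j$, under which every row meeting $U$ returns $\operatorname{sgn}\langle\omega,\mathbf x_t\rangle$. The error bound passes to these limits, so (8) applies. By (2) and (7),

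$$\mathrm{KL}(P_j\|P_0)\le\frac{\mu^2}\pi\sum_{t=1}^m\mathbb P\big(G_t\cap(U\cup\{j\})=\{j\}\big).$$

Averaged over $U$ and $j$, each probability is at most $q/d$. Hence $M\le m\mu^2q/(\pi d)$. ∎

Since $q\le1$, Theorem 1 follows. Comparison with sampling with replacement gives $q\le(1-1/d)^{d-1}+d^2/D$. Under the assumptions of Corollary 3(d), this bound tends to $1/e$ and $M\sim\log D$, which completes the proof of (d).

## IV. Adaptive algorithm

The second term of (6) was proved in Lemma 3. For the first, fix the internal randomness of an algorithm. It then has at most $2^m$ possible outputs. Averaging over supports of size $d$ gives $1-\delta\le2^m/\binom Dd$, as required.

Section IV-A proves (5) by removing components in order of magnitude. The proof of (4) has three stages. A weighted search first finds a list of $O(d)$ coordinates outside which the signal has bounded norm, gaining almost one bit per measurement. Testing the listed coordinates one at a time would cost order $d\log d$, which would spoil the leading constant. Instead, the second stage certifies very large components by comparing them with each other. The third certifies the rest together, by cancelling their estimated contribution.

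A *batch of size $k$ on $A$* consists of $k$ measurements with independent standard Gaussian vectors supported on $A$. It yields

$$\hat u=\frac{\sqrt{\pi/2}}k\sum_{t=1}^kc(\mathbf x_t)\mathbf x_t,\qquad\text{an estimate of}\quad u=\frac{\alpha_A}{\sqrt{1+\|\alpha_A\|^2}}.\tag{9}$$

By Lemma 1, $\hat u-u$ is $\pi/(2k)$-subgaussian. Its component along any fixed unit vector exceeds $t$ with probability at most $e^{-kt^2/\pi}$. To *accept* a coordinate is to add it to the output.

### A. Removing Components by Magnitude

Let $N=\lceil349d(1+1/\epsilon)\rceil$ and $k_0=\lceil\pi\log(4DN/\delta)\rceil$. Let $A$ be the set of coordinates not yet accepted.

An *epoch* takes batches on $A$ of sizes $4^ik_0$, for $i=0,1,\dots$, until $\|\hat u\|_\infty\ge6\cdot2^{-i}$. It then accepts every $j$ with $|\hat u_j|>2^{-i}$. Repeat epochs until the next batch would bring the total above $Nk_0$ measurements.

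**Lemma 4.** *With probability at least $1-\delta/2$, only elements of $S$ are accepted, and at the end $\|\alpha_A\|^2\le\epsilon$.*

*Proof:* There are at most $N$ batches. By the union bound, with probability at least $1-\delta/2$ every batch has $\|\hat u-u\|_\infty\le2^{-i}$. Assume this. Then no zero coordinate is accepted.

When an epoch ends, $\|u\|_\infty\ge5\cdot2^{-i}$, so every $j$ with $|u_j|\ge\|u\|_\infty/2$ is accepted. Thus $a=\|\alpha_A\|_\infty$ at least halves from one epoch to the next.

An epoch ends no later than the first $i$ with $7\cdot2^{-i}\le\|u\|_\infty$. Its cost is therefore at most

$$\tfrac43\cdot196\,k_0\,(1+\|\alpha_A\|^2)/a^2 .$$

Sum over the epochs with $a^2\ge\epsilon/d$. The terms $1/a^2$ total at most $\frac43d/\epsilon$. For each $j\in S$, the terms $\alpha_j^2/a^2$ total at most $\frac43$ over the epochs in which $j\in A$. So all these epochs fit within the budget, and afterwards $\|\alpha_A\|^2\le da^2\le\epsilon$. ∎

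Finish with one batch on $A$, whose size $k$ is the first term of (5) rounded up. Accept $j$ if $|\hat u_j|>\sqrt{\pi\log(8D/\delta)/k}$. Each remaining $j\in S$ has $|u_j|\ge\sqrt{\mathrm{SNR}/(1+\epsilon)}$. False alarms and misses then each have total probability at most $\delta/4$. This proves (5).

If $\mathrm{SNR}<1/d$, then (5) implies (4). From now on assume $\mathrm{SNR}\ge1/d$. Fix $\kappa\in(0,1/100]$ and set

$$\eta=\kappa^2,\qquad\mu=\min\{1,\sqrt{\mathrm{SNR}}\},\qquad n=\lceil13d/\eta\rceil,\qquad\ell=\log(nL/\delta).$$

Constants in $O(\cdot)$ may now depend on $\kappa$. Note that $\mu\ge d^{-1/2}$, $\ell\ge13$ and $\ell=O(L)$. Each procedure below is halted if it exceeds its stated budget.

### B. Weighted Search for a Short List

Assign the coordinates independently and uniformly to $J=\lceil d/L\rceil$ blocks. Put $s=\min\{d,6L\}$, so that $Js\le12d$. The number of elements of $S$ in a block is binomial with mean at most $L$. Hence, except with probability $J2^{-6L}\le\delta$, every block contains at most $s$ of them. Condition on such an assignment.

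Let $i_0$ and $\Gamma$ be the least integers with $\mu(1+\eta)^{i_0}\ge2/\eta$ and $(1+\eta)^\Gamma\ge5\sqrt d/\eta$. Put $E=i_0+s\Gamma=O(L^2)$.

Let $\mathcal B$ consist of the vectors with at most $d$ nonzero entries, at most $s$ in each block, each of the form $\pm\mu(1+\eta)^i$ for an integer $0\le i\le E$. Then

$$\log_2|\mathcal B|\le d\log_2\frac{eD(2E+2)}d=d\log_2\frac Dd+O(d\log L).\tag{10}$$

Although the dynamic range is unbounded, one member of $\mathcal B$ has nearly the right direction on every set we will probe.

**Lemma 5.** *There is $\beta^*\in\mathcal B$ such that the angle between $\alpha_A$ and $\beta_A^*$ is at most $2\eta$ whenever $\alpha_A\ne0$ and either $A$ lies in one block or $\|\alpha_A\|_\infty\le2/\eta$.*

*Proof:* Round each nonzero magnitude down to the grid $\mu(1+\eta)^i$, $i\ge0$, keeping its sign. Call the result $\tilde\alpha$. The angle between $\alpha_A$ and $\tilde\alpha_A$ is at most $\arcsin\eta\le1.6\eta$.

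Within each block, list $i_0$ and the distinct exponents above it in increasing order. Keeping $i_0$ fixed, shorten to $\Gamma$ every gap between consecutive exponents that is longer than $\Gamma$. This defines $\beta^*\in\mathcal B$. If $\|\alpha_A\|_\infty\le2/\eta$, then $\beta_A^*=\tilde\alpha_A$ and we are done.

Suppose $A$ lies in one block. Let $A'\subseteq A\cap S$ contain the coordinates whose exponent is not separated by a shortened gap from the largest exponent in $A$. On $A'$, the vector $\beta^*$ is a positive multiple of $\tilde\alpha$. In both vectors, every entry on $A\setminus A'$ is at most $(1+\eta)^{-\Gamma}$ times the largest entry on $A'$ in magnitude. Restricting from $A$ to $A'$ thus turns each vector by at most $\sqrt d(1+\eta)^{-\Gamma}\le\eta/5$. The three angles sum to at most $2\eta$. ∎

The search maintains a probability distribution $W$ on $\mathcal B$. Its key property is that, once the likely coordinates are left out, a Gaussian probe splits $W$ almost evenly. With $\operatorname{sgn}0=0$, write

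$$f(\mathbf x)=\sum_\beta W(\beta)\operatorname{sgn}\langle\beta,\mathbf x\rangle.$$

**Lemma 6.** *If $W(\beta_j\ne0)\le\eta$ for all $j\in A$, and $\mathbf x$ is standard Gaussian on $A$, then $\mathbb E|f(\mathbf x)|\le\kappa$.*

*Proof:* Draw $\beta,\beta'$ independently from $W$. Let $\bar\beta=\beta_A/\|\beta_A\|$, with $\bar\beta=0$ if $\beta_A=0$. The arcsine formula for Gaussian signs and the Cauchy–Schwarz inequality give

$$\mathbb Ef^2=\mathbb E\tfrac2\pi\arcsin\langle\bar\beta,\bar\beta'\rangle\le\mathbb E|\langle\bar\beta,\bar\beta'\rangle|\le\sum_{j\in A}(\mathbb E|\bar\beta_j|)^2\le\eta\sum_{j\in A}\mathbb E\bar\beta_j^2\le\kappa^2.\qquad∎$$

We also need a test of the norm on $A$. If one standard Gaussian vector on $A$ is measured twice, the two signs differ with probability

$$\frac1\pi\arccos\frac{\|\alpha_A\|^2}{1+\|\alpha_A\|^2}.$$

This is strictly decreasing in $\|\alpha_A\|$. By Hoeffding's inequality, independent pairs give a subroutine `test(A)` using $k=O(\ell)$ measurements with the following guarantee. Except with probability $e^{-\ell}$, it answers *quiet* if $\|\alpha_A\|<1/\eta$ and *loud* if $\|\alpha_A\|>2/\eta$. In between, either answer counts as correct.

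> **Weighted Search Algorithm**
>
> **initialize:** $W$ uniform on $\mathcal B$, $T=\emptyset$, $\gamma=1-2\kappa$, $p=\kappa/k$.
>
> Take as the *window* $V$ each block in turn, and finally the complement of the current $T$. In each window, repeat the following round.
>
> 1. Set $A=\{j\in V:W(\beta_j\ne0)\le\eta\}$.
> 2. With probability $p$, run `test(A)`. If it answers *quiet*, add $V\setminus A$ to $T$ and close the window.
> 3. If the window is still open, measure $y=c(\mathbf x)$ with $\mathbf x$ standard Gaussian on $A$, and update
> $$W(\beta)\leftarrow W(\beta)\,\frac{1+\gamma y\operatorname{sgn}\langle\beta,\mathbf x\rangle}{1+\gamma yf(\mathbf x)}.$$

Fig. 1. The weighted search. The distribution $W$ is carried over between windows.

**Lemma 7.** *With probability $1-O(\delta)$, the search returns $T$ with $|T|\le n$ and $\|\alpha_{T^c}\|\le2/\eta$. It uses at most*

$$\frac{1+2\kappa}{1-\log_2(1+5\kappa)}\,d\log_2\frac Dd+O(d\log L+\ell^2)\tag{11}$$

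*measurements.*

*Proof:* The probabilities $W(\beta_j\ne0)$ sum to at most $s$ within a block, and to at most $d$ overall. Hence $|T|\le(Js+d)/\eta\le n$. If the tests are correct, each window closes with $\|\alpha_A\|\le2/\eta$. In the last window this is the claimed norm bound. It remains to count measurements.

Call an update *good* if $\|\alpha_A\|\ge1/\eta$ and the angle between $\alpha_A$ and $\beta_A^*$ is at most $2\eta$. In a good update, the angle between $(\alpha_A,1)$ and $(\beta_A^*,0)$ is at most $3\eta$. So $\beta^*$ mispredicts $y$ with probability at most $3\eta/\pi\le\kappa^2$.

Every update multiplies $1/W(\beta^*)$ by at most $1/\kappa$. If $\beta^*$ predicts correctly, the factor is at most $(1+|f|)/(2-2\kappa)$. By Lemma 6, the expected factor in a good update is at most

$$\frac{1+\kappa}{2-2\kappa}+\kappa\le\frac{1+5\kappa}2.$$

Consequently, if $N_g$ and $N_o$ count the good and the other updates so far, then

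$$\frac1{W(\beta^*)}\Big(\frac2{1+5\kappa}\Big)^{N_g}\kappa^{N_o}$$

is a nonnegative supermartingale starting at $|\mathcal B|$. With probability at least $1-\delta$, it never exceeds $|\mathcal B|/\delta$. Since $W(\beta^*)\le1$, at all times we then have

$$N_g\le\frac{\log_2(|\mathcal B|/\delta)+N_o\log_2(1/\kappa)}{1-\log_2(1+5\kappa)}.\tag{12}$$

Put $N_0=\lceil8(J+1+\log(1/\delta))/p\rceil=O(d+\ell^2)$. Let $N_1$ be the right side of (12) at $N_o=N_0$, rounded up, and let $N=N_0+N_1+J+1$.

Consider the first $N$ rounds. By Chernoff's bound, they contain at most $2pN+\log(1/\delta)$ tests, except with probability $\delta$. Since $pN=O(dL)$, all their tests are correct except with probability $pNe^{-\ell}=O(\delta)$. Assume both events.

Call a round *weak* if $\|\alpha_A\|<1/\eta$. Each test in a weak round closes one of the $J+1$ windows. Except with probability $\delta$, the first $N_0$ coins used in weak rounds would call for more than $J+1$ tests. So there are fewer than $N_0$ weak rounds.

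Every entry in the last window has magnitude at most $2/\eta$. Lemma 5 therefore shows that, in every window, each update in a round that is not weak is good. Thus $N_o<N_0$ and $N_g\le N_1$. At most $J+1$ rounds close a window, so the search ends within $N$ rounds.

The cost is at most $N+k(2pN+\log(1/\delta))=(1+2\kappa)N+O(\ell^2)$. With (10), this gives (11). ∎

### C. Certifying Very Large Components

Put $H=10\sqrt\ell$. Visit the elements $j$ of $T$ in uniformly random order, maintaining a *reference* coordinate $r$, which is initially undefined. For each $j$, do the following.

1. If there is a reference, measure $\mathbf e_j+\mathbf e_r/2$ and $\mathbf e_j-\mathbf e_r/2$. If the signs agree, accept $j$ and move on.
2. Measure $\mathbf e_j/H^2$ a total of $\lceil6\log(2\ell)\rceil$ times. Unless all the signs agree, move on.
3. Measure $\mathbf e_j/H$ a total of $\lceil12\ell\rceil$ times. If all the signs agree, accept $j$ and make it the reference.

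**Lemma 8.** *With probability $1-O(\delta)$, this procedure uses $O(n\log\ell+\ell^2)$ measurements, accepts only elements of $S$, and accepts every $j\in T$ with $|\alpha_j|\ge H^3$.*

*Proof:* There are at most $20n\ell$ measurements. Except with probability $40n\ell e^{-3\ell}\le\delta$, all their noises have magnitude below $H/4$.

If $|\langle\alpha,\mathbf x\rangle|\le1$, then $t$ measurements of $\mathbf x$ all agree with probability at most $2\Phi(1)^t\le2e^{-t/6}$. So, except with probability $2ne^{-2\ell}\le\delta$, every coordinate passing step 3 has magnitude above $H$. Assume both events.

In step 1 the noise is then below $|\alpha_r|/4$. The signs differ if $|\alpha_j|\le|\alpha_r|/4$, and they agree if $|\alpha_j|\ge3|\alpha_r|/4$. Hence no zero coordinate is accepted, and each change of reference multiplies $|\alpha_r|$ by less than $3/4$.

Call $j$ *large* if $|\alpha_j|\ge H^3$. A large coordinate not accepted in step 1 passes steps 2 and 3, so every large coordinate is accepted.

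Steps 1 and 2 cost $O(n\log\ell)$ in total. It suffices to show that step 3 runs $O(n/\ell+\ell)$ times. There are three cases.

*Case I: $|\alpha_j|\le H^2$.* Such a coordinate passes step 2 with conditional probability at most $1/\ell$. By Chernoff's bound, at most $2n/\ell+\ell$ of them reach step 3, except with probability $e^{-\ell}$.

*Case II: $H^2<|\alpha_j|<H^3$.* Each run of step 3 changes the reference, so there are $O(\log\ell)$ runs.

*Case III: $j$ is large.* Break ties in magnitude by index, and call a large coordinate a *record* if it is smaller than all earlier large coordinates. After a record $i$ is visited, $|\alpha_r|\le4|\alpha_i|$. Since $4(3/4)^5<1$, at most four more large coordinates become the reference before the next record. So there are at most five runs per record.

In a random order, the $t$-th large coordinate is a record with probability $1/t$, independently over $t$. The number $R$ of records thus satisfies $\mathbb E2^R\le n+1$. Hence $R\le\log_2((n+1)/\delta)=O(\ell)$, except with probability $\delta$. ∎

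### D. Certifying Components by Cancellation

Let $T'$ contain the elements of $T$ not yet accepted, so that $\|\alpha_{T'}\|_\infty<H^3$. We would like to subtract an estimate of the signal before quantization. The model (1) has no adjustable threshold, so we build one from the signal itself.

Take a batch of size $\lceil128\pi\ell\rceil$ on $T'$. Set $z=\hat u/\|\hat u\|_\infty$ and $h=\langle\alpha,z\rangle$. The algorithm does not know $h$.

Suppose $\|\alpha_{T'}\|\ge8$, so that $\|u\|\ge0.99$. Except with probability $\delta$, the error $\hat u-u$ is at most $1/4$ in every coordinate and in the direction of $u$. It follows that

$$4\le\|\alpha_{T'}\|/2\le h\le nH^3.\tag{13}$$

Let $A\subseteq T'$, let $b$ be supported on $A$ with $\|b\|\le2$, and let $0<\rho\le8$. Draw a standard Gaussian vector $(g_0,g)\in\mathbb R\times\mathbb R^A$, and measure

$$\mathbf x=\tfrac1{10}\big[g+(\rho g_0-\langle b,g\rangle)z\big].\tag{14}$$

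Each entry has standard deviation at most $(1+\sqrt{68})/10<1$. Moreover,

$$\langle\alpha,\mathbf x\rangle=\tfrac1{10}\big(h\rho g_0+\langle\alpha_A-hb,g\rangle\big).$$

Correlating $k$ such outcomes with $(g_0,g)$, as in (9), gives an estimate $(\hat u_0,\hat u_A)$ with $\pi/(2k)$-subgaussian error $(\xi_0,\xi_A)$. If $h\le0$, its mean has $u_0\le0$. If $h>0$, put $a=\alpha_{T'}/h$, $v=a_A-b$ and $\sigma=10/h$. The mean is then

$$(u_0,u_A)=\frac{(\rho,v)}{\sqrt{\sigma^2+\rho^2+\|v\|^2}}.\tag{15}$$

The procedure starts with $A=T'$ and $b=0$. Put $\lambda=4\log\ell$ and $I=\lceil\log_2(8nH^3/\mu)\rceil=O(\ell)$. At each level $i=0,\dots,I$, with $\theta=\theta_i=2^{-i}/\sqrt\ell$, do the following.

1. For $\rho=2^{-i},2^{1-i},\dots,8$, take $\lceil128\pi\rho^2/\theta^2\rceil$ measurements of the form (14), stopping at the first batch with $\hat u_0\ge1/2$. If there is none, halt.
2. From that batch form $\hat a=b+\rho\hat u_A/\hat u_0$. Accept every $j$ with $|\hat a_j|>2\theta\sqrt\ell$, and remove it from $A$.
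3. On the new $A$, keep the entries of $\hat a$ of magnitude above $2\theta\sqrt\lambda$ and set the rest to zero. Project the result onto the ball of radius 2 to obtain the new $b$.

**Lemma 9.** *With a budget of $O(n\log\ell+\ell^2+\ell/\mu^2)$ measurements, the following holds with probability $1-O(\delta)$. Only elements of $S$ are accepted, and if $\|\alpha_{T'}\|\ge8$, all of $S\cap T'$ is accepted.*

*Proof:* We first control the errors in one batch, conditionally on the past. Its size is at least $128\pi\ell$, so $|\xi_0|\le1/8$ except with probability $2e^{-2\ell}$. On that event, step 1 can select the batch only if $u_0\ge3/8$, which forces $h>0$.

For a batch with $u_0\ge3/8$, define $\zeta=2(\rho\xi_A-\xi_0v)/\theta$. By (15), $\rho^2+\|v\|^2\le64\rho^2/9$, so the choice of batch size makes $\zeta$ 1-subgaussian. Since $\rho u_A=u_0v$, a selected batch satisfies

$$|\hat a_j-a_j|=\frac{\theta|\zeta_j|}{2\hat u_0}\le\theta|\zeta_j|.\tag{16}$$

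The set $G=\{j\in A:4\theta\sqrt\lambda<|a_j|\le4\theta\sqrt\ell\}$ is determined before the batch. Let

$$Y=\sum_{j\in G}\zeta_j^2+\sum_{j\in A\setminus G}(\zeta_j^2-\lambda)_+ .$$

For any fixed set $F$, averaging $\exp(\langle\zeta_F,g'\rangle/\sqrt2)$ over an independent standard Gaussian $g'$ gives $\mathbb E\exp(\|\zeta_F\|^2/4)\le2^{|F|/2}$. Therefore

$$\mathbb Ee^{Y/4}\le\sum_{F\subseteq A\setminus G}2^{(|G|+|F|)/2}e^{-\lambda|F|/4}\le\exp(|G|+2n/\ell).$$

Except with probability $(2n+1)e^{-2\ell}$, we thus have

$$\|\zeta\|_\infty\le2\sqrt\ell,\qquad Y\le4(|G|+2n/\ell+2\ell).\tag{17}$$

There are $O(\ell^2)$ batches, so all these bounds hold together with probability $1-O(\delta)$. Assume that they do. By (16) and (17), no zero coordinate is accepted.

Now suppose $\|\alpha_{T'}\|\ge8$ and (13) holds. Then $\|a\|\le2$, $\|v\|\le4$ and $\sigma\le2.5$. Any $\rho\ge\sqrt{\sigma^2+\|v\|^2}$ gives $u_0\ge1/\sqrt2$, and hence $\hat u_0\ge1/2$. So step 1 always selects a batch, and level $i$ costs

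$$O\big(\ell+(\sigma^2+\|v\|^2)/\theta_i^2\big).\tag{18}$$

In particular, level 0 costs $O(\ell)$.

A coordinate surviving level $i$ has $|a_j|\le4\theta_i\sqrt\ell=2^{2-i}$. All of $S\cap T'$ is therefore accepted by the first level $i^*$ with $2^{2-i^*}<\mu/h$. By (13), $i^*\le I$. By minimality, $\theta_{i^*}^{-2}\le64\ell h^2/\mu^2$. The terms $\ell+\sigma^2/\theta_i^2$ in (18) thus sum to $O(\ell^2+\ell/\mu^2)$ over $i\le i^*$.

It remains to bound the residual $v$. Consider a surviving coordinate and its squared error after the thresholding in step 3.

*Case I: $j\in G$.* If $\hat a_j$ is kept, the squared error is at most $\theta^2\zeta_j^2$. Otherwise $|\hat a_j|\le|a_j|/2$, and the squared error is $a_j^2\le4\theta^2\zeta_j^2$.

*Case II: $|a_j|\le4\theta\sqrt\lambda$.* If $\hat a_j$ is set to zero, the squared error is $a_j^2$. If it is kept and $\zeta_j^2\ge2\lambda$, the squared error is at most $2\theta^2(\zeta_j^2-\lambda)_+$. If it is kept and $\zeta_j^2<2\lambda$, then $|a_j|>(2-\sqrt2)\theta\sqrt\lambda$, and the squared error is at most $2\lambda\theta^2\le6a_j^2$.

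Projection cannot increase the error, since $\|a\|\le2$. The residual $v'$ passed to the next level therefore satisfies

$$\frac{\|v'\|^2}{\theta_i^2}\le6\sum_{j:\,|a_j|\le4\theta_i\sqrt\lambda}\frac{a_j^2}{\theta_i^2}+16\Big(|G|+\frac{2n}\ell+2\ell\Big).$$

Sum this over the levels. Each coordinate contributes a geometric series of total $O(\lambda)$ to the first term, and belongs to $G$ at $O(\log\ell)$ levels. The other terms total $O(n+\ell^2)$. The sum is $O(n\log\ell+\ell^2)$, so level $i^*$ is completed within the budget. ∎

To finish the proof of (4), run the three stages in order, and let $A$ be the set of all coordinates still not accepted. By Lemmas 7–9, with probability $1-O(\delta)$ no zero coordinate has been accepted, and

$$\|\alpha_A\|^2\le4/\eta^2+64\le9/\eta^2.$$

If $\mathrm{SNR}>9/\eta^2$, no nonzero coordinate remains. Otherwise each remaining one has $|u_j|\ge\sqrt{\mathrm{SNR}/(1+9/\eta^2)}$ in (9). One batch on $A$ of size $O(L/\mathrm{SNR})$, thresholded at half this value, identifies them exactly, except with probability $\delta$.

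Choose $\kappa$ so that the leading coefficient in (11) is at most $1+\epsilon$. The other costs satisfy

$$n\log\ell=O(d\log L),\qquad\ell^2=O\big(d+\log^2(L/\delta)\big),\qquad\ell/\mu^2=O(\ell+L/\mathrm{SNR}).$$

Replacing $\delta$ by a sufficiently small constant multiple of itself proves (4), and with it Theorem 2.

## V. Discussion

Gupta, Nowak and Recht [1] suggested that dependence on dynamic range might be unavoidable without adaptation. The answer depends on the noise level. At constant SNR, sparse passive designs avoid it [3]. In the setting of Corollary 3 with $\mathrm{SNR}\le1$, however, the ratio $m_{\rm p}/m_{\rm a}$ is of order $\min\{d,\mathrm{SNR}^{-1}\}$. When parts (c) and (d) both apply, it is asymptotic to $ed$. This unbounded gain needs no focusing of sensing energy.

The algorithm behind (5) takes $O(mD)$ arithmetic operations, so the optimal order in Corollary 3(a) is attained efficiently. The search behind (4) stores a weight for each member of $\mathcal B$, and its running time is exponential in $d$. We do not know whether one bit per measurement can be achieved in polynomial time throughout the range $\mathrm{SNR}\gg1/d$.

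The leading adaptive constant remains open when $d\cdot\mathrm{SNR}$ tends to a positive constant, and when $d\cdot\mathrm{SNR}\to0$ with $d$ polynomial in $D$. The adaptive bounds also need not match when $\delta$ is smaller than every inverse power of $D$.
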